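\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\hgt}{ht}

\begin{document}

\begin{frontmatter}

\title{Exact Volume Analysis for the Finite-time Controllable Region of Almost Every Linear Discrete-time System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, Zhao's analytical computation of the volume of the $N$-step controllable region, which needs one input and distinct real eigenvalues of one sign, is extended to almost every real matrix pair $(A,B)$. Several inputs and complex eigenvalues are allowed. If $A$ has $p$ pairs of non-real eigenvalues, then for almost every pair the exact volume is obtained from the eigen-decomposition with $O(N^{\lfloor p/2\rfloor}(\log N)^{\gamma})$ real arithmetic operations and comparisons. Here $\gamma$ depends only on the state dimension $n$, and the implied constant depends on the pair. The earlier bound for general pairs is $O(N^{n-1})$. It is also proven that, for almost every pair, the volume is eventually an exponential polynomial in $N$, as in Zhao's theorem, if and only if $p=0$. Finally, exceptional integer pairs are constructed whose volumes encode the sum of the divisors of $N$.
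\end{abstract}

\begin{keyword}
volume computation \sep controllable region \sep zonotope \sep complex eigenvalues \sep continued fractions \sep linear discrete-time systems
\end{keyword}

\end{frontmatter}

\section{Introduction}

Kalman's controllability \cite{KHN} tells whether the inputs of a linear system can move its state in every direction. When the inputs are bounded, the volume $V_N$ of the region reached in $N$ steps measures how much of the state space they can cover. For a linear discrete-time (LDT) system with $n$ states, $V_N$ is a sum of $O(N^n)$ absolute values of determinants. The following results on this sum are known.
\begin{enumerate}
\item For a general pair $(A,B)$, a recursion evaluates it with $O(N^{n-1})$ determinants \cite[Corollary 1]{Z1}. We know of no better published bound for general pairs.
\item For one input and eigenvalues in $[0,1)$, the infinite-time volume has a product formula \cite{Z1,Z2}.
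\item For one input and distinct positive eigenvalues $\lambda_i$, Zhao \cite[Theorem 4]{Z3} writes $V_N$ as a combination of the $2^n$ exponentials $\prod_{i\in J}\lambda_i^N$. The case in which all eigenvalues are negative is also considered there.
\end{enumerate}
For continuous time, see \cite{HH,HKH}. The closed forms above rest on the fact that the signs of the determinants are known in advance. This fails for complex eigenvalues, a case left to future work in \cite{Z1}. Already in the plane the signs then follow a rotation of the circle, and this has led to transcendence results on the support function of the infinite-time region \cite{LOW,SW}.

In this paper, the finite-time problem is treated for almost every pair, with any number of inputs and without a stability assumption. Let $p$ be the number of pairs of non-real eigenvalues.
\begin{enumerate}
\item An exact formula and an algorithm for $V_N$ are given whenever the eigenvalues are nonzero and simple, and only conjugate ones share a modulus. Under a regularity condition the cost is $O(N^{\fl{p/2}}(\log N)^{\gamma})$ real operations (Theorem \ref{th:main}).
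\item The condition holds for almost every pair, for all controllable systems in Zhao's theorem, and for an explicit class of rational single-input systems with $p\le1$ (Theorem \ref{th:reg}). So, for almost every pair, the exponent $n-1$ drops to at most $\fl{n/4}$. With at most one complex pair the cost is polylogarithmic in every dimension.
\item For almost every pair with $p\ge1$, no formula of Zhao's type exists. In fact $V_N$ satisfies no linear recurrence with polynomial coefficients (Theorem \ref{th:norec}).
\item An extension of the cost bound to all pairs would factor a product $N$ of two primes in $(\log N)^{O(1)}$ operations (Theorem \ref{th:div}).
\end{enumerate}

Several known tools are used. Continued-fraction expansions of the series $\sum z^hw^{\fl{\alpha h+x}}$ are classical \cite{BB}. The version needed here is derived by a signed decomposition into unimodular cones in the manner of Barvinok \cite{Ba}. The sum $\sum(-1)^{\fl{\alpha h}}$ was evaluated in logarithmic time in \cite{FFL}. We also use the two-list splitting of Horowitz and Sahni \cite{HS}, dominance sums as in Bentley \cite{Be}, and the dominant-root method for linear recurrences \cite{MST}. The step specific to our problem is to show that, after the determinants are grouped into polylogarithmically many classes, their signs are governed by a phase that splits into three independent parts. The middle part can then be summed in closed form without destroying the splitting.

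\section{The Definitions and Some Known Results on the Volume Computation}

\subsection{The controllable region and its volume}

Consider the system
\[
x_{k+1}=Ax_k+Bu_k,\qquad A\in\mathbb R^{n\times n},\quad B=[b_1,\dots,b_r]\in\mathbb R^{n\times r}.
\]

\begin{defi}
The $N$-step controllable (or reachable) region is
\[
R_N=\Big\{\sum_{k=0}^{N-1}A^kBu_k:\ \|u_k\|_\infty\le1\Big\}.
\]
Its $n$-dimensional volume is denoted by $V_N=V_N(A,B)$.
\end{defi}

For invertible $A$, the narrow controllable region of \cite{Z3} is $A^{-N}R_N$. Its volume is $|\det A|^{-N}V_N$, so it needs no separate treatment.

Take $n$ of the generators $A^kb_i$ and sort them by time, then by input. Record their inputs as $a=(a_1,\dots,a_n)$ and their times by the \emph{gaps} $g=(g_0,\dots,g_n)$, where
\[
k_j=g_0+\dots+g_{j-1},\qquad |g|:=g_0+\dots+g_n=N-1 .
\]
We call $g_1,\dots,g_{n-1}$ the inner gaps. A tuple $(a,g)\in\{1,\dots,r\}^n\times\mathbb Z_{\ge0}^{n+1}$ is \emph{admissible} if $a_j<a_{j+1}$ whenever an inner gap $g_j$ is zero. Put
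\[
D(a,g)=\det[A^{k_1}b_{a_1},\dots,A^{k_n}b_{a_n}].
\]
The classical volume formula for zonotopes (see \cite{GK}) reads as follows.

\begin{theorem}\label{th:zon}
$V_N=2^n\sum|D(a,g)|$, where the sum is over the admissible tuples with $|g|=N-1$.
\end{theorem}

For $r=1$ and distinct positive eigenvalues, this is a constant times the sum of the Schur polynomials whose partitions fit in an $n\times(N-n)$ rectangle. Zhao's formula is thus a form of Macdonald's bounded Littlewood identity \cite[Ch.~III, \S5, Example 5]{Mac}.

\subsection{The modal expansion of the determinants}

\begin{defi}
The pair $(A,B)$ is separated if the eigenvalues of $A$ are nonzero and simple, and two different eigenvalues have the same modulus only when they are complex conjugates.
\end{defi}

For a separated pair, order the eigenvalues so that $|\lambda_1|\le\dots\le|\lambda_n|$, and put
\[
P=\{j:\lambda_{j+1}=\overline{\lambda_j}\},\qquad p=|P|,\qquad \lambda_J=\prod_{i\in J}\lambda_i .
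\]
Let $WAW^{-1}=\mathrm{diag}\{\lambda_1,\dots,\lambda_n\}$ and $\beta=WB$. The rows of $W$ are taken real for real eigenvalues and conjugate for conjugate eigenvalues.

For $0\le j\le n$ let $\rho_j=|\lambda_{j+1}\cdots\lambda_n|$, and write
\[
\frac{\lambda_{j+1}\cdots\lambda_n}{\rho_j}=
\begin{cases}\varepsilon_j\in\{1,-1\},& j\notin P,\\
\ee^{\ii\pi\alpha_j}\ \text{with } 0\le\alpha_j<2,& j\in P.\end{cases}
\]
For a permutation $\sigma$ of $\{1,\dots,n\}$ let $\mu_{\sigma,j}=\lambda_{\sigma(j+1)}\cdots\lambda_{\sigma(n)}$. The Leibniz expansion gives
\begin{equation}\label{eq:leib}
D(a,g)=\sum_\sigma t_\sigma(a,g),\qquad
t_\sigma(a,g)=\frac{\sgn\sigma}{\det W}\prod_{j=1}^n\beta_{\sigma(j)a_j}\prod_{j=0}^n\mu_{\sigma,j}^{g_j}.
\end{equation}
We always have $|\mu_{\sigma,j}|\le\rho_j$. Fix a rational $\kappa\in(0,1)$ such that $|\mu_{\sigma,j}|\le\kappa^4\rho_j$ whenever $|\mu_{\sigma,j}|\neq\rho_j$, and put
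\[
M=n!\,\max\{1,|\det W|^{-1}\}\,\max\{1,\max_{i,j}|\beta_{ij}|\}^n .
\]

\subsection{The regular pairs}

Write $\rho^g=\prod_{j=0}^n\rho_j^{g_j}$. For $S\subseteq\{1,\dots,n-1\}$ let
\[
\Pi_S=\{\sigma:|\mu_{\sigma,j}|=\rho_j\text{ for all }j\in S\},\qquad
E_S(a,g)=\frac1{\rho^g}\sum_{\sigma\in\Pi_S}t_\sigma(a,g).
\]
Thus $E_S$ is the part of $D/\rho^g$ that does not decay when the gaps indexed by $S$ grow. Its modulus does not depend on $g_0$ or $g_n$.

\begin{defi}\label{de:reg}
A separated pair is regular if there is a constant $C>0$ such that
\begin{equation}\label{eq:reg}
|E_S(a,g)|\ge(2+G)^{-C(1+\ell)}
\end{equation}
for all admissible $(a,g)$ and all nonempty $S$ with $g_j\ge1$ for $j\in S$. Here $G$ is the largest inner gap, and $\ell$ is the largest inner gap with index outside $S$ (zero if there is none).
\end{defi}

An \emph{operation} means one exact arithmetic operation or comparison of real numbers. The eigenvalues, their moduli and $W$ are regarded as given. Implied constants may depend on $(A,B)$, but never on $N$. No claim about bit complexity is made.

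\section{Four Key Lemmas}

For a given set $S$ put
\[
F=(S\setminus P)\cup\{0,n\},\qquad \varepsilon(g)=\prod_{j\in F}\varepsilon_j^{g_j}.
\]
If $S\cap P\ne\emptyset$, let $c$ be its lower median. Let $Q^-$ and $Q^+$ be the sets of its elements below and above $c$, and let $Q=Q^-\cup Q^+$. Then
\begin{equation}\label{eq:half}
|Q^-|,\ |Q^+|\le\fl{p/2}.
\end{equation}
If $S\cap P=\emptyset$, let $Q=\emptyset$.

\begin{lemma}\label{le:split}
Let the pair be separated.

(1) If $g_j>H$ for all $j\in S$, then $|D/\rho^g-E_S|\le M\kappa^{4H}$.

(2) Fix $a$ and the inner gaps with index outside $S$. If $S\cap P=\emptyset$, then $\varepsilon(g)E_S$ is a real constant. Otherwise
\begin{equation}\label{eq:split}
\varepsilon(g)E_S=2\im\big(XY\ee^{\ii\pi\alpha_cg_c}\big),
\end{equation}
where $X$ depends only on $(g_j)_{j\in Q^-}$, $Y$ depends only on $(g_j)_{j\in Q^+}$, and $|X|,|Y|\le M$. Each of $X,Y$ is an explicit sum of at most $n!$ products of powers.
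\end{lemma}

Next, let $\alpha\ge0$ be rational, with continued-fraction convergents $u_0/q_0,\dots,u_I/q_I=\alpha$. Put $\xi_i=z^{q_i}w^{u_i}$ and define the rational function of $z,w$
\begin{equation}\label{eq:K}
K(x;z,w)=\frac{w^{\fl x}\xi_0}{1-\xi_0}
+\frac{1-w}{w}\sum_{i=1}^I(-1)^i\,
\frac{\xi_o^{\fl{q_ex}+1}\,\xi_e^{-\fl{q_ox}}}{(1-\xi_e)(1-\xi_o)} .
\end{equation}
In the $i$-th term, $e$ and $o$ are the even and the odd member of $\{i-1,i\}$. The number of terms is $O(\log(2q_I))$.

\begin{lemma}\label{le:K}
For every real $x$ and every integer $T\ge0$,
\[
\sum_{h=1}^Tz^hw^{\fl{\alpha h+x}}=K(x;z,w)-z^TK(x+\alpha T;z,w).
\]
\end{lemma}

\begin{lemma}\label{le:lists}
Take two lists of at most $m$ triples each, $(x,t,v)$ and $(x',t',v')$, with $x,t,x',t'$ real and $v,v'$ complex. Suppose that $\alpha$, $q_I$ and all $|x|,|x'|$ are at most $2^d$, where $d\ge2$. Suppose also that $zw\ne0$ and that no $\xi_i$ equals $1$. Then, for any real $T_0$, the sum over pairs of triples
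\[
\sum_{t+t'\le T_0}vv'\,K(x+x';z,w)
\]
can be computed with $m(d+\log m)^{O(1)}$ operations.
\end{lemma}

\begin{lemma}\label{le:small}
Let $\Psi\neq0$ be a Laurent polynomial in $v$ variables, with at most $m$ terms and with coefficients $\pm1$. Let each variable range either over the unit circle or over $[1/R,R]$, where $R\ge5$. Suppose that the exponents of the variables of the second kind lie in $[-d,d]$ for an integer $d\ge1$. Give each range the probability measure proportional to $|\mathrm dy/y|$. Then, with an absolute constant $C_0$,
\[
\Pr\big\{|\Psi|<(\eta R^{-3d})^v\big\}\le vC_0\eta^{1/m}\qquad(0<\eta<1).
\]
\end{lemma}

\textbf{Proof of Lemma \ref{le:split}}. (1) Each $\sigma\notin\Pi_S$ has an index $j\in S$ with $|\mu_{\sigma,j}|\le\kappa^4\rho_j$. The bound follows from Eq. \eqref{eq:leib}.

(2) The equality $|\mu_{\sigma,j}|=\rho_j$ holds exactly when $\sigma$ maps $\{j+1,\dots,n\}$ onto itself, or when $j\in P$ and $\sigma$ maps it onto $\{j,j+2,\dots,n\}$. Hence $\mu_{\sigma,j}/\rho_j=\varepsilon_j$ for $\sigma\in\Pi_S$ and $j\in F$. So $\varepsilon(g)E_S$ does not depend on the gaps indexed by $F$.

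Let $\tau$ be the product of the transpositions $(j\ \,j+1)$, $j\in P$. Since $\overline{\det W}=\sgn\tau\,\det W$, we have $\overline{t_\sigma}=t_{\tau\sigma}$. Also $\tau\Pi_S=\Pi_S$. Thus $E_S$ is real, which settles the case $S\cap P=\emptyset$.

In the other case, for $\sigma\in\Pi_S$, exactly one of $\sigma$ and $\tau\sigma$ preserves $\{c+1,\dots,n\}$. So $\rho^gE_S$ is twice the real part of the sum of $t_\sigma$ over those $\sigma\in\Pi_S$ that preserve this set. Write such a permutation as $\sigma'\sigma''$, where $\sigma'$ moves only $1,\dots,c$ and $\sigma''$ moves only $c+1,\dots,n$. Then
\[
\mu_{\sigma,j}=\mu_{\sigma',j}\ \ (j<c),\qquad
\mu_{\sigma,c}=\rho_c\ee^{\ii\pi\alpha_c},\qquad
\mu_{\sigma,j}=\mu_{\sigma'',j}\ \ (j>c).
\]
Moreover, $\sigma\in\Pi_S$ if and only if $\sigma',\sigma''\in\Pi_S$. The sum therefore factors, and Eq. \eqref{eq:split} holds with
\begin{align*}
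X&=\frac{\ii}{\det W}\sum_{\sigma'\in\Pi_S}\sgn\sigma'\prod_{j\le c}\beta_{\sigma'(j)a_j}\prod_{j<c,\ j\notin F}(\mu_{\sigma',j}/\rho_j)^{g_j},\\
Y&=\sum_{\sigma''\in\Pi_S}\sgn\sigma''\prod_{j>c}\beta_{\sigma''(j)a_j}\prod_{j>c,\ j\notin F}(\mu_{\sigma'',j}/\rho_j)^{g_j}.
\end{align*}
\qed

\textbf{Proof of Lemma \ref{le:K}}. Both sides are rational in $z,w$, so we may assume $0<z,w<1$. It suffices to show that $K(x;z,w)=\sum_{h\ge1}z^hw^{\fl{\alpha h+x}}$. Let
\[
\mathcal C_i=\{(h,m)\in\mathbb Z^2:\ h\ge1,\ q_im-u_ih>q_ix\}.
\]
Summing first over $m$ gives
\begin{equation}\label{eq:cone}
\frac{1-w}{w}\sum_{\mathcal C_i}z^hw^m=\sum_{h\ge1}z^hw^{\fl{hu_i/q_i+x}}.
\end{equation}
For $i=0$ this is the first term of Eq. \eqref{eq:K}, because $q_0=1$.

For $i\ge1$ we have $u_oq_e-u_eq_o=1$. Hence $\mathcal C_o\subseteq\mathcal C_e$, and each lattice point has a unique expression
\[
(h,m)=s(q_o,u_o)+s'(q_e,u_e),\qquad s=q_em-u_eh,\quad s'=u_oh-q_om,
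\]
with $s,s'\in\mathbb Z$. The set $\mathcal C_e\setminus\mathcal C_o$ is defined by $s>q_ex$ and $s'\ge-q_ox$, since these inequalities already imply $h=sq_o+s'q_e>0$. They are equivalent to $s\ge\fl{q_ex}+1$ and $s'\ge-\fl{q_ox}$. So the sum of $z^hw^m=\xi_o^s\xi_e^{s'}$ over this set is the fraction in the $i$-th term of Eq. \eqref{eq:K}. Finally,
\[
\mathbf 1_{\mathcal C_i}-\mathbf 1_{\mathcal C_{i-1}}=(-1)^i\,\mathbf 1_{\mathcal C_e\setminus\mathcal C_o}.
\]
Add these identities and apply Eq. \eqref{eq:cone} with $i=I$. \qed

\textbf{Proof of Lemma \ref{le:lists}}. Each of the $O(d)$ terms of $K(x+x';z,w)$ is a constant times at most two powers with exponents of the form $\fl{q(x+x')}$. With braces denoting fractional parts,
\[
\fl{q(x+x')}=\fl{qx}+\fl{qx'}+\mathbf 1\big[\,1-\{qx\}\le\{qx'\}\,\big].
\]
Split the sum according to the values of the indicators. In each part, the summand is a weight of the first triple times a weight of the second. The pairs are restricted by at most three inequalities, each comparing a number attached to the first triple with a number attached to the second. The floors are found by binary search and the weights by repeated squaring, at a cost of $d^{O(1)}$ for each triple.

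By sorting, replace the compared numbers by integer ranks below $2m$. Break ties so that each condition becomes a strict inequality between ranks. One rank is smaller than another exactly when, at some binary position, their higher digits agree and their digits at that position are $0$ and $1$ respectively. This position is unique.

Fix one position for each inequality, which can be done in $O(\log^3(2m))$ ways. Discard the triples with a wrong digit at one of these positions, and group the others by their higher digits. Each group contributes the product of its two weight sums. One further sort forms all the groups. \qed

\textbf{Proof of Lemma \ref{le:small}}. We use the Tur\'an--Nazarov inequality \cite{Na}. It states that, for $\psi(t)=\sum_{k=1}^mc_k\ee^{\omega_kt}$ with complex $c_k,\omega_k$, and for a subset $\Omega$ of positive measure of an interval $\mathcal I$,
\[
\sup_{\mathcal I}|\psi|\le \ee^{|\mathcal I|\max_k|\mathrm{Re}\,\omega_k|}\big(C_0|\mathcal I|/|\Omega|\big)^{m-1}\sup_\Omega|\psi| ,
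\]
where $C_0\ge1$ is absolute.

First let $\Psi$ have one variable and arbitrary complex coefficients, with leading coefficient $c_*$. On the circle, $\sup|\Psi|\ge|c_*|$. The interval $[1/R,R]$ has length at least $4$, so Chebyshev's bound for the polynomial $y^d\Psi(y)$ gives $\sup|\Psi|\ge R^{-d}|c_*|$ there. Apply the inequality with $y=\ee^{\ii t}$ or $y=\ee^t$. Its exponential factor is at most $R^{2d}$, and in both cases we obtain
\[
\Pr\{|\Psi|<\eta R^{-3d}|c_*|\}\le C_0\eta^{1/m}.
\]
In general put $\Psi_v=\Psi$, and let $\Psi_{i-1}$ be the leading coefficient of $\Psi_i$ in the $i$-th variable. Then $\Psi_0=\pm1$. The event in the lemma forces $|\Psi_i|<\eta R^{-3d}|\Psi_{i-1}|$ for some $i$. Fubini's theorem completes the proof. \qed

\section{The exact volume computation of the finite-time controllable region}

\subsection{The patterns and their tests}

Given an integer $\Gamma\ge1$, put
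\[
L_0=0,\qquad L_{\nu+1}=\Gamma(1+L_\nu),\qquad\text{so that } L_\nu\le(2\Gamma)^\nu .
\]
An admissible tuple has only $n-1$ inner gaps. So there is a least $\nu\in\{0,\dots,n-1\}$ for which no inner gap lies in $(L_\nu,L_{\nu+1}]$. Put
\[
H=L_{\nu+1},\qquad \delta=\kappa^H,\qquad S=\{1\le j\le n-1:\ g_j>H\}.
\]
The \emph{pattern} $\omega$ of the tuple consists of $\nu$, $a$, $S$ and the inner gaps with index outside $S$. These gaps are at most $L_\nu$, so there are $O(\Gamma^{n^2})$ patterns. The tuples with pattern $\omega$ are obtained by choosing freely $g_j>H$ for $j\in S$ and $g_0,g_n\ge0$. Patterns with $S\ne\emptyset$ and $H\ge N$ do not occur at horizon $N$ and are discarded.

If $S\cap P=\emptyset$, let $s_\omega\in\{0,\pm1\}$ be the sign of the constant $\varepsilon(g)E_S$. If $S\cap P\neq\emptyset$, let $d$ be the least integer with $(N+2)2^{-d}\le\delta/2$. When $XY\neq0$, let $x,y,\alpha$ be the numbers
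\[
\tfrac1\pi\arg\big(X\ee^{\ii\pi\alpha_cH}\big),\qquad \tfrac1\pi\arg Y,\qquad \alpha_c,
\]
taken in $[0,2)$ and rounded down to multiples of $2^{-d}$. Thus $x$ depends only on the gaps in $Q^-$, and $y$ only on those in $Q^+$.

\begin{defi}
The integer $\Gamma$ is accepted at horizon $N$ if every remaining pattern with $S\neq\emptyset$ passes the following tests, in which the gaps indexed by $Q$ range over $(H,N]$.
\begin{itemize}
\item[(T1)] $M\delta<1$; and $|E_S|\ge\delta^3$ if $S\cap P=\emptyset$.
\item[(T2)] If $S\cap P\ne\emptyset$, then $|X|\ge\delta$ and $|Y|\ge\delta$.
\item[(T3)] If $S\cap P\ne\emptyset$, then $\fl{x+y+\alpha h-\delta}=\fl{x+y+\alpha h+\delta}$ for $1\le h\le N-H$.
\end{itemize}
\end{defi}

Every $\Gamma\ge N$ is accepted, because nothing is then left to test.

For a pattern $\omega$, define its base point $g^0$ as follows. It has the prescribed inner gaps outside $S$. It has $g^0_j=H+1$ for $j\in S\setminus P$, $g^0_c=H$ if $c$ is defined, and $g^0_j=0$ for $j\in Q\cup\{0,n\}$. For a permutation $\sigma$ and gaps $(g_j)_{j\in Q}$, put
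\[
z_j=\varepsilon_j\mu_{\sigma,j}\quad(j\in F),\qquad T=N-1-|g^0|-\sum_{j\in Q}g_j .
\]
For $f\in F$ put $U_f=s_\omega z_f^T$ if $S\cap P=\emptyset$, and otherwise
\[
U_f=z_f^T\,K\Big(x+y;\frac{\mu_{\sigma,c}}{z_f},-1\Big)
-\mu_{\sigma,c}^T\,K\Big(x+y+\alpha T;\frac{\mu_{\sigma,c}}{z_f},-1\Big).
\]

\subsection{The volume theorem}

\begin{theorem}\label{th:main}
Let $(A,B)$ be a separated pair with $p$ pairs of non-real eigenvalues, and let $N\ge2$.

(1) If $\Gamma$ is accepted at horizon $N$, then
\begin{equation}\label{eq:main}
V_N=2^n\sum_{\omega}\sum_{\sigma}\sum_{f\in F}
\frac{\varepsilon(g^0)\,t_\sigma(a,g^0)}{\prod_{j\in F\setminus\{f\}}(1-z_j/z_f)}
\sum_{\substack{g_j>H\ (j\in Q)\\ T\ge0}}U_f\prod_{j\in Q}\mu_{\sigma,j}^{g_j}.
\end{equation}
No denominator vanishes if $|\lambda_J|\neq1$ for all nonempty $J$. Otherwise the formula is read as its limit for $s\to0$, after each $\mu_{\sigma,j}$ is replaced by $(1+s)^{n-j}\mu_{\sigma,j}$, with $s_\omega,x,y,\alpha$ unchanged.

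(2) There is an algorithm that returns $V_N$ exactly for every separated pair. If the pair is regular, it uses
\[
O\big(N^{\fl{p/2}}(\log N)^{\gamma}\big)
\]
operations, where $\gamma$ depends only on $n$. If the pair is regular and $p\le1$, then $\Gamma$ can be chosen so that Eq. \eqref{eq:main}, with Eq. \eqref{eq:K} inserted, has $O((\log N)^\gamma)$ terms.

(3) If the pair is regular and $p=0$, then for all large $N$
\begin{equation}\label{eq:real}
V_N=\sum_{J\subseteq\{1,\dots,n\}}\Phi_J(N)\,\big(\varepsilon_{n-|J|}\lambda_J\big)^N .
\end{equation}
Here the $\Phi_J$ are polynomials, and they are constants if $|\lambda_J|\ne1$ for all nonempty $J$.
\end{theorem}

For one input and positive eigenvalues, Eq. \eqref{eq:real} is the expansion in \cite[Theorem 4]{Z3}. In that special case \cite{Z3} also gives product expressions for the $\Phi_J$ and validity for all $N\ge n$. The main content of Theorem \ref{th:main} is the case $p\ge1$.

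\textbf{Proof of Theorem \ref{th:main}}. The signs of the determinants are determined first, and the formula is summed next. The cost is estimated afterwards.

\emph{Step 1: the signs.} Let $\Gamma$ be accepted, and let $(a,g)$ have pattern $\omega$ and $|g|=N-1$. If $c$ is defined, write $g_c=H+h$. We claim that
\begin{equation}\label{eq:sign}
\sgn D(a,g)=\begin{cases}\varepsilon(g)\,s_\omega,&S\cap P=\emptyset,\\
\varepsilon(g)\,(-1)^{\fl{x+y+\alpha h}},&S\cap P\ne\emptyset.\end{cases}
\end{equation}
For $S=\emptyset$ this is clear, since $E_\emptyset=D/\rho^g$. For $S\neq\emptyset$, Lemma \ref{le:split} and (T1) give
\[
|D/\rho^g-E_S|\le M\delta^4<\delta^3 .
\]
By (T1), this proves the first case.

In the second case, $\varepsilon(g)E_S=2|X||Y|\sin\pi\varphi$, where $\varphi$ is the value of $x+y+\alpha h$ before rounding. Rounding changes it by at most $(h+2)2^{-d}\le\delta/2$. By (T3), $\fl\varphi=\fl{x+y+\alpha h}$ and $\dist(\varphi,\mathbb Z)\ge\delta/2$. Hence $|\sin\pi\varphi|\ge\delta$, and (T2) gives $|E_S|\ge2\delta^3$. So $D$ has the sign of $E_S$, and Eq. \eqref{eq:sign} follows.

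\emph{Step 2: the summation.} Insert Eqs. \eqref{eq:sign} and \eqref{eq:leib} into Theorem \ref{th:zon}. All permutations are kept, so no error is made. Fix $\omega$, $\sigma$ and the gaps in $Q$, and write $g_j=g_j^0+m_j$ for $j\in F$. If $S\cap P\ne\emptyset$, the remaining sum is $\varepsilon(g^0)t_\sigma(a,g^0)\prod_{j\in Q}\mu_{\sigma,j}^{g_j}$ times
\begin{equation}\label{eq:inner}
\sum_{h=1}^T\mu_{\sigma,c}^h(-1)^{\fl{x+y+\alpha h}}
\sum_{\substack{m_j\ge0\ (j\in F)\\ \sum m_j=T-h}}\ \prod_{j\in F}z_j^{m_j}.
\end{equation}
For distinct $z_j$ and $t\ge0$, partial fractions give
\begin{equation}\label{eq:pf}
\sum_{\sum m_j=t}\ \prod_{j\in F}z_j^{m_j}=\sum_{f\in F}\frac{z_f^t}{\prod_{j\in F\setminus\{f\}}(1-z_j/z_f)} .
\end{equation}
Substitute this into Eq. \eqref{eq:inner}, and apply Lemma \ref{le:K} with $z=\mu_{\sigma,c}/z_f$ and $w=-1$. This gives the terms of Eq. \eqref{eq:main}. If $S\cap P=\emptyset$, only Eq. \eqref{eq:pf} with $t=T$ is needed.

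For $j\neq f$, the ratio $\mu_{\sigma,j}/\mu_{\sigma,f}$ equals $\lambda_J^{\pm1}$ for a set $J$ with $|j-f|$ elements. So no denominator vanishes if $|\lambda_J|\ne1$ for all nonempty $J$. In general, replacing $A$ by $(1+s)A$ with small real $s$ changes no sign in Eq. \eqref{eq:sign}. Each factor of a denominator becomes $1-\zeta(1+s)^k$ with a constant $\zeta$ and a nonzero integer $k$. It has at most a simple zero at $s=0$. For small $s\ne0$ the calculation above gives $V_N((1+s)A,B)$, which is continuous in $s$. Part (1) is proven.

\emph{Step 3: the acceptance for regular pairs.} Take a pattern with $S\ne\emptyset$ and $H<N$. If all gaps in $S$ lie in $(H,N]$, Eq. \eqref{eq:reg} gives
\[
|E_S|\ge\eta:=(2+N)^{-C(1+L_\nu)} .
\]
If $S\cap P\ne\emptyset$, then $|E_S|=2|X||Y||\sin\pi\varphi|$ with $|X|,|Y|\le M$. Hence
\[
|X|,|Y|\ge\frac{\eta}{2M},\qquad \dist(\varphi,\mathbb Z)\ge\frac{\eta}{2\pi M^2}.
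\]
All three tests are therefore passed when $\delta\le\eta/(4\pi M^2)$. For (T3), note that the rounded phase is then at distance at least $3\delta/2$ from $\mathbb Z$. Since $\delta=\kappa^{\Gamma(1+L_\nu)}$, it suffices that
\[
\kappa^\Gamma\le(2+N)^{-C}/(4\pi M^2).
\]
So there is a constant $C_1$ such that every $\Gamma\ge C_1\log N$ is accepted.

\emph{Step 4: the algorithm.} Test $\Gamma=1,2,4,\dots$ until one is accepted, and then evaluate Eq. \eqref{eq:main}. By part (1), this terminates with the exact volume for every separated pair. The constant $C$ need not be known. We show that one pattern costs $N^{\fl{p/2}}(L_n+\log N)^{O(1)}$ operations, up to a constant factor. This is clear if $S\cap P=\emptyset$.

Otherwise make one list of the choices of gaps in $Q^-$ and one of those in $Q^+$, with all gaps in $(H,N]$. By Eq. \eqref{eq:half}, each list has at most $N^{\fl{p/2}}$ entries. Compute $X$ or $Y$ for each entry and check (T2). The binary digits of $\pi^{-1}\arg Z$ are read from the half-planes containing $Z,Z^2,Z^4,\dots$. Hence each of $x,y,\alpha$ costs $O(d)$ further operations, and $d=O(L_n+\log N)$.

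Test (T3) holds if and only if the sum of nonnegative terms
\[
\sum_{\text{pairs of entries}}\ \sum_{h=1}^{N-H}2^{-h}\Big(2^{-\fl{x+y+\alpha h-\delta}}-2^{-\fl{x+y+\alpha h+\delta}}\Big)
\]
is zero. Lemmas \ref{le:K} and \ref{le:lists}, with $z=w=1/2$, evaluate it within the stated cost.

For the inner sum of Eq. \eqref{eq:main}, write $T=T_0-t-t'$, where $t$ and $t'$ are the sums of the gaps in $Q^-$ and $Q^+$. We may assume $T_0\ge0$. The condition $T\ge0$ keeps all these gaps below $N$. Both $z_f^T\prod_{Q}\mu_{\sigma,j}^{g_j}$ and $\mu_{\sigma,c}^T\prod_{Q}\mu_{\sigma,j}^{g_j}$ are products of one factor for each list. Moreover,
\[
x+y+\alpha T=(x+\alpha T_0-\alpha t)+(y-\alpha t').
\]
So Lemma \ref{le:lists} applies to both halves of $U_f$.

If the limit in $s$ is needed, note that each term has a pole of order at most $n+2$. Its denominator does not depend on the list entries, and the sorting in Lemma \ref{le:lists} does not depend on $s$. We can thus compute the numerators as power series modulo $s^{n+3}$, divide by the denominators, and add the constant Laurent coefficients. This changes the cost by a constant factor.

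There are $O(\Gamma^{n^2})$ patterns, and $L_n\le(2\Gamma)^n$. For a regular pair, Step 3 shows that only values $\Gamma=O(\log N)$ are tried. This gives the cost bound. If $p\le1$, then $Q=\emptyset$ and each pattern contributes $O(d)$ terms. Part (2) is proven.

\emph{Step 5: the real eigenvalues.} Let $p=0$. Then $|E_S|$ does not depend on the gaps in $S$. Setting them equal to $1$ in Eq. \eqref{eq:reg} gives $|E_S|\ge(3+L_\nu)^{-C(1+L_\nu)}$. Choose $\Gamma$ so large that
\[
M\kappa^\Gamma<1,\qquad \kappa^\Gamma\le\big(3+(2\Gamma)^n\big)^{-C}.
\]
This $\Gamma$ is accepted at every horizon. For large $N$, Eq. \eqref{eq:main} is then a fixed linear combination of the powers $z_f^N$, where $z_f=\varepsilon_f\lambda_J$ and $|J|=n-f$. If the limit in $s$ is needed, the constant Laurent coefficient introduces polynomial factors in $N$. Part (3) is proven. \qed

As an illustration of the factor $K$, let $n=2$ and $B=b$, with eigenvalues $\varrho\ee^{\pm\ii\pi\theta}$, where $0<\theta<1$ and $0<\varrho\ne1$. Then
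\[
\det[A^kb,A^{k+h}b]=\varrho^{2k+h-1}\,\frac{\sin\pi h\theta}{\sin\pi\theta}\,\det[b,Ab].
\]
The fraction $\alpha=\max_{1\le h\le N}\fl{h\theta}/h$ satisfies $\fl{h\alpha}=\fl{h\theta}$ for $h\le N$. Put $U(z)=K(0;z,-1)-z^NK(\alpha N;z,-1)$. Summing over $k$ and using Lemma \ref{le:K}, we get a formula with $O(\log N)$ terms:
\[
V_N=\frac{4|\det[b,Ab]|}{\varrho(1-\varrho^2)\sin\pi\theta}\,
\im\Big[U\big(\varrho\ee^{\ii\pi\theta}\big)-\varrho^{2N}U\big(\varrho^{-1}\ee^{\ii\pi\theta}\big)\Big].
\]

\section{Three classes of the regular pairs}

\begin{theorem}\label{th:reg}
The following pairs are regular.

(1) Lebesgue-almost every pair in $\mathbb R^{n\times n}\times\mathbb R^{n\times r}$.

(2) Every controllable single-input pair with distinct positive eigenvalues.

(3) Every controllable, separated, single-input pair with rational entries and $p\le1$, provided that its eigenvalues have pairwise different sizes for some non-archimedean absolute value on their splitting field.
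\end{theorem}

The last condition can be read from a Newton polygon. For example, the roots of $z^3-z^2+2z+8$ have $2$-adic valuations $0,1,2$. Having $n$ different $2$-adic valuations is a nonempty open condition on $A\in\mathbb Q_2^{n\times n}$, and $\mathbb Q$ is dense in $\mathbb R\times\mathbb Q_2$. So class (3) is dense among the separated single-input pairs with $p\le1$.

\textbf{Proof of Theorem \ref{th:reg}}. (1) The matrices with a repeated eigenvalue form a null set. Near any other matrix, the eigenvalues and $W$ can be chosen analytic in $A$. The map $A\mapsto\lambda$ is a submersion, and $B\mapsto WB$ is invertible. So $(A,B)\mapsto(\lambda,\beta)$ is a submersion into the real vector space of data with the given conjugation symmetry. Preimages of null sets are null, and it suffices to work in this space.

The data that are not separated, or that have a zero entry, form a null set. Fix $P$ and the signs of the real entries of $\lambda$ and $\beta$. As coordinates take the modulus of each real entry, and the modulus and phase factor of one entry from each conjugate pair. These are $v=n(r+1)$ variables. Restrict the moduli to $[1/R,R]$, where $R\ge5$ is an integer.

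On the part of this domain where the eigenvalues are correctly ordered, $\Psi=(\det W)E_S(a,g)$ is a Laurent polynomial in the coordinates. By admissibility the labels $(k_j,a_j)$ are distinct, so different permutations give different monomials. The identity permutation lies in $\Pi_S$. Hence $\Psi\ne0$, and it has at most $n!$ terms, with coefficients $\pm1$. For $\sigma\in\Pi_S$ and $j\in S\cup\{0,n\}$, the ratio $\mu_{\sigma,j}/\rho_j$ involves no modulus. So the exponents of the moduli are at most $d=2n(1+\ell)$ in absolute value.

Apply Lemma \ref{le:small} with $m=n!$ and $\eta=(2+G)^{-(n+1)n!}$. For a given $G$ there are $O((2+G)^{n-1})$ choices of $a$, $S$ and the inner gaps. The exceptional measures therefore have a finite sum. By the Borel--Cantelli lemma, at almost every point,
\[
|\Psi|\ge(2+G)^{-v(n+1)n!}\,R^{-6nv(1+\ell)}
\]
for all but finitely many choices. Also, at almost every point none of the countably many $\Psi$ vanishes. Thus Eq. \eqref{eq:reg} holds with some $C$. Taking the union over $R$ proves (1).

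(2) Controllability gives $\beta_{i1}\ne0$ for all $i$. The set $S$ cuts $\{1,\dots,n\}$ into consecutive blocks, and $\Pi_S$ consists of the permutations preserving each block. Also $\rho^g=\prod_i\lambda_i^{k_i}$. So $E_S$ is $\prod_i\beta_{i1}/\det W$ times the product, over the blocks, of $\det[\lambda_i^{k_j}]/\prod_i\lambda_i^{k_i}$, with indices in the block.

Each of these determinants is a Vandermonde product times a Schur polynomial. At positive arguments a Schur polynomial is at least its leading monomial. So each quotient is at least $\prod_{i<i'}(1-\lambda_i/\lambda_{i'})$, with indices in the block. Hence $|E_S|$ is bounded below by a positive constant.

(3) We first show that $E_S\neq0$. Let $\|\cdot\|$ be the given absolute value. Consider a minor $\det[\lambda_i^{k_j}]$ with distinct times $k_j$. By the rearrangement inequality, its expansion has a unique term of largest size. So the minor is nonzero, and the logarithm of its size is
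\begin{equation}\label{eq:trop}
\max_\sigma\sum_jk_j\log\|\lambda_{\sigma(j)}\|.
\end{equation}
If $S\cap P=\emptyset$, then $E_S$ is a nonzero multiple of a product of such minors. If $S\cap P=\{c\}$, it is a nonzero multiple of
\[
\Delta_1(\lambda_c)\Delta_2(\lambda_{c+1})-\Delta_1(\lambda_{c+1})\Delta_2(\lambda_c).
\]
Here $\Delta_1(\lambda)$ is the minor of the block ending at $c$, with $\lambda$ in its last row. Likewise $\Delta_2(\lambda)$ is the minor of the block starting at $c+1$, with $\lambda$ in its first row. The expression \eqref{eq:trop} is piecewise linear in $\log\|\lambda\|$. Its slopes are at most $k_c$ for $\Delta_1$, and at least $k_{c+1}>k_c$ for $\Delta_2$. The two products therefore have different sizes, and $E_S\ne0$.

Now choose $W$ algebraic. All quantities then lie in one number field $\mathbb K\subset\mathbb C$ closed under conjugation. Let $\hgt$ be the absolute logarithmic height. Liouville's inequality states that $\log|\zeta|\ge-[\mathbb K:\mathbb Q]\hgt\zeta$ for nonzero $\zeta\in\mathbb K$. Matveev's theorem \cite{Mat} gives a constant $C_{\mathbb K}$ with
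\[
\log|\zeta_1\zeta_2^m-1|\ge-C_{\mathbb K}(1+\hgt\zeta_1)(1+\hgt\zeta_2)(1+\log m)
\]
for all nonzero $\zeta_1,\zeta_2\in\mathbb K$ and integers $m\ge1$ such that $\zeta_1\zeta_2^m\ne1$.

If $S\cap P=\emptyset$, then $\hgt E_S=O(1+\ell)$, and Liouville's inequality gives Eq. \eqref{eq:reg}. Otherwise $Q=\emptyset$, so $Z=XY$ is nonzero and has height $O(1+\ell)$. By Eq. \eqref{eq:split},
\[
|E_S|=|Z|\,\big|(Z/\overline Z)(\lambda_{c+1}/\lambda_c)^{g_c}-1\big| .
\]
The two inequalities together give Eq. \eqref{eq:reg}. \qed

\section{Two limits on the generalization of Theorem \ref{th:main}}

\subsection{The non-existence of a fixed exponential formula for complex eigenvalues}

For $p\ge1$ the length of Eq. \eqref{eq:main} grows with $N$. The next theorem shows that in general it cannot be replaced by a formula like Eq. \eqref{eq:real}, whatever exponentials are allowed.

\begin{theorem}\label{th:norec}
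Let $(A,B)$ be separated with $p\ge1$, and let the numbers $\lambda_i,\beta_{ij}$ be algebraically independent over $\mathbb Q$. Then there are no complex polynomials $\psi_0,\dots,\psi_m$, not all zero, such that
\[
\sum_{h=0}^m\psi_h(N)V_{N+h}=0\qquad\text{for all large }N .
\]
Consequently, for almost every pair, $V_N$ agrees for large $N$ with an exponential polynomial in $N$ if and only if all eigenvalues of $A$ are real.
\end{theorem}

\textbf{Proof of Theorem \ref{th:norec}}. (1) Fix $c\in P$. Put $y_i=\lambda_i$ for $i\le c$ and $y_i=1/\lambda_i$ for $i>c$. For arbitrary, unsorted $k\in\{0,\dots,N-1\}^n$ and $a\in\{1,\dots,r\}^n$, let
\[
\chi(k,a)=\sgn\det[A^{k_1}b_{a_1},\dots,A^{k_n}b_{a_n}].
\]
By Theorem \ref{th:zon} and the Leibniz expansion,
\[
\Psi_N:=\frac{(\det W)V_N}{2^n(\lambda_{c+1}\cdots\lambda_n)^{N-1}}
=\sum_{k,a}\chi(k,a)\prod_{i\le c}y_i^{k_i}\prod_{i>c}y_i^{N-1-k_i}\prod_i\beta_{ia_i}.
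\]
Thus $\Psi_N$ lies in $\mathbb Z[y,\beta]$, which is a polynomial ring by hypothesis.

Suppose that $V_N$ satisfies a recurrence as in the statement. Then so does $\Psi_N$. The finitely many coefficients of its polynomials solve a homogeneous linear system over the field $\mathbb Q(y,\beta)$. Hence there is a nonzero solution in that field. After clearing denominators we get a nontrivial relation
\begin{equation}\label{eq:rec}
\sum_h\psi_h(N)\Psi_{N+h}=0,\qquad \psi_h\in\mathbb Z[y,\beta][N],
\end{equation}
for all large $N$.

(2) Order the monomials in $y,\beta$ first by their total degree in the $\beta_{ij}$ with $j\ge2$, then by their total degree in $y$, and then lexicographically. This order is compatible with multiplication. Consider the monomials $\prod_iy_i^{e_i}\beta_{i1}$ in which $e_1,\dots,e_c$ are distinct and $e_{c+1},\dots,e_n$ are distinct. Let $\mathfrak m$ be the least of them. Its two groups of exponents are arrangements of $0,\dots,c-1$ and of $0,\dots,n-c-1$.

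A determinant with two equal columns vanishes, so no $\Psi_N$ contains a monomial smaller than $\mathfrak m$. For $N\ge n$, the coefficient of $\mathfrak m$ in $\Psi_N$ is, up to a fixed sign,
\[
\chi_N=\sgn\det[b_1,\dots,A^{c-1}b_1,\ A^{N-n+c}b_1,\dots,A^{N-1}b_1].
\]
Let $\mathfrak m'$ be the least monomial in $y,\beta$ that occurs in some $\psi_h$. The coefficient of $\mathfrak m\mathfrak m'$ in Eq. \eqref{eq:rec} gives a nontrivial relation
\[
\sum_h\widetilde\psi_h(N)\chi_{N+h}=0,\qquad\widetilde\psi_h\in\mathbb Z[N].
\]
Divide it by the highest power of $N$ that occurs. The leading part is an integer that tends to zero, so it vanishes for large $N$. Hence $\chi_N$ eventually satisfies a nontrivial recurrence with constant coefficients. As $\chi_N$ takes finitely many values, it is eventually periodic.

(3) Apply Lemma \ref{le:split} with $S=\{c\}$, $g_c=N-n+1$, $g_0=g_n=0$, and the other gaps equal to $1$. It gives
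\[
\chi_N=\sgn\Big(\im\big(XY\ee^{\ii\pi\alpha_c(N-n+1)}\big)+o(1)\Big).
\]
Here $XY$ is a nonzero constant, being a nonzero multiple of a product of two Vandermonde determinants. The number $\ee^{2\pi\ii\alpha_c}=\lambda_{c+1}/\lambda_c$ is transcendental, so $\alpha_c$ is irrational. Thus $\chi_N$ takes both signs infinitely often on every arithmetic progression. This contradicts (2).

(4) A nonzero polynomial in $\lambda,\beta$ vanishes only on a null set of the real space of data used in the proof of Theorem \ref{th:reg}(1). So the independence hypothesis holds for almost every pair. Every exponential polynomial satisfies a linear recurrence. The last assertion now follows from Theorems \ref{th:main}(3) and \ref{th:reg}(1). \qed

\subsection{The exceptional pairs and the integer factorization}

Let $\sigma_1(m)$ be the sum of the positive divisors of $m$.

\begin{theorem}\label{th:div}
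There are an integer matrix $A$ of order $15$ with eigenvalues $0$ and $1$, finitely many integer matrices $B_i$, and rational numbers $c_i$, such that for all $N\ge1$
\[
\sum_ic_i\big(V_{N+1}(A,B_i)-V_N(A,B_i)\big)=N+\sigma_1(N).
\]
\end{theorem}

These pairs have $p=0$ but are not separated. If $N$ is a product of two distinct primes, then $\sigma_1(N)-N-1$ is their sum, and the primes follow from a quadratic equation. So extending the cost bound of Theorem \ref{th:main}(2) to all pairs would factor such $N$ in $(\log N)^{O(1)}$ operations. This is a reduction, and no unconditional lower bound is claimed.

\textbf{Proof of Theorem \ref{th:div}}. For vectors $b_1,\dots,b_n$ put
\[
\mathcal M_N(b_1,\dots,b_n)=\sum_{0\le k_1,\dots,k_n<N}\big|\det[A^{k_1}b_1,\dots,A^{k_n}b_n]\big| .
\]
By Theorem \ref{th:zon} and inclusion--exclusion,
\begin{equation}\label{eq:polar}
\mathcal M_N(b_1,\dots,b_n)=2^{-n}\sum_{\emptyset\ne J\subseteq\{1,\dots,n\}}(-1)^{n-|J|}\,V_N\big(A,[b_j]_{j\in J}\big).
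\end{equation}
Extend $\mathcal M_N$ additively in each slot to formal differences $\langle b\rangle-\langle b'\rangle$.

Identify $\mathbb R^9$ with the $\mathbb R^3$-valued polynomials $f$ of degree at most $2$, through the coordinates $(f(0),\Delta f(0),\Delta^2f(0))$. Here $\Delta$ is the forward difference. The shift $f(t)\mapsto f(t+1)$ is a unipotent integer matrix $A_0$, and the first three coordinates of $A_0^kf$ are $f(k)$. Let $A=A_0\oplus0$ act on $\mathbb R^{15}$, with standard basis $e_1,\dots,e_{15}$.

Put polynomials $f_1,f_2,f_3$ in the first three slots of $\mathcal M_N$. For each $i=4,\dots,9$, fill two further slots with $\langle e_i+e_{i+6}\rangle-\langle e_i\rangle$. Since $Ae_{i+6}=0$, all terms with a positive time in one of these slots cancel. At time zero, the two choices with equal vectors in the two slots vanish. Each of the other two has coefficient $-1$ and gives the same absolute determinant as the columns $e_i,e_{i+6}$. The total is therefore
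\begin{equation}\label{eq:gadget}
(-2)^6\sum_{0\le x,y,z<N}\big|\det[f_1(x),f_2(y),f_3(z)]\big| .
\end{equation}
For $s\in\{-1,0,1\}$ choose
\[
f_1(x)=(x^2,x,0)^T,\qquad f_2(y)=(0,y,1)^T,\qquad f_3(z)=(s-z,0,1)^T .
\]
The determinant is $x(xy-z+s)$. For an integer $m$, the number $|m+1|-2|m|+|m-1|$ is $2$ if $m=0$, and $0$ otherwise. So a fixed rational combination of the three sums \eqref{eq:gadget} equals
\[
\sum_{\substack{0\le x,y,z<N\\ xy=z}}x=\frac{N(N-1)}2+\sum_{m=1}^{N-1}\sigma_1(m).
\]
By Eq. \eqref{eq:polar}, this is a fixed rational combination of volumes. Subtracting its value at $N$ from its value at $N+1$ proves the theorem. \qed

\section{Conclusions}

For almost every LDT system, the finite-time volume can be computed exactly with $N^{\fl{p/2}}(\log N)^{O(1)}$ real operations, and it is eventually an exponential polynomial precisely when $p=0$. The power of $N$ in this bound depends only on the number of oscillating modes. Two questions remain open for $p\ge2$. We do not know whether the exponent $\fl{p/2}$ can be lowered. Also, regularity is proven there only almost everywhere and not for any specific rational pair, although the algorithm is exact for every separated pair.

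\end{document}
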